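# A NOTE ON THE SECOND-ORDER MINIMAX RISK IN THE SACKS–YLVISAKER LOCATION MODEL

Claude

*Autonomous unpublished manuscript*

Sacks and Ylvisaker found the least Fisher information $I$ among symmetric distributions with $F[-1,1]\ge p$, and used it to solve the $\varepsilon$-normal problem for $\varepsilon>\varepsilon_0\approx .03$. We take the maximum over $F$ before letting the sample size $n$ grow. For fixed $0<p<1$ and truncated squared error, we show that $n$ times the minimax risk over all estimates is
$$1/I+(2\sqrt2\,\pi+o(1))\,I^{-3/2}(n\log n)^{-1/2}.$$
In this sense the maximum likelihood estimate for the least informative distribution misses even the first term, by a factor of at least $1.88$. In the $\varepsilon$-normal model with $\varepsilon_0<\varepsilon<\frac12$ the second term is absent, and the same estimate is minimax to within $n^{-3/4}$, up to logarithms.

**0. Introduction and summary.** Let $X_i=\theta+\xi_i$, $1\le i\le n$, where the $\xi_i$ are independent with a distribution $F$ which is symmetric about $0$ and belongs to a convex family $\mathscr F$. Suppose $F_0$ has the least Fisher information $I$ in $\mathscr F$, and let $\hat\theta$ be the maximum likelihood estimate computed under $F_0$. Huber [7] showed, under regularity conditions, that the asymptotic variance of $\hat\theta$ is at most $1/I$ throughout $\mathscr F$. Sacks and Ylvisaker [10] found $F_0$ for
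$$\mathscr M=\{F \text{ symmetric}\mid F[-1,1]\ge p\},\qquad 0<p<1. \tag{0.1}$$
They also showed that, for $\varepsilon_0<\varepsilon<\frac12$, the family $\mathscr F_\varepsilon=\{F\text{ symmetric}\mid \sup_x|F(x)-\Phi(x)|\le\varepsilon\}$ lies inside a rescaled $\mathscr M$ and contains its $F_0$. The two families therefore have the same solution.

In these results $F$ stays fixed as $n\to\infty$. We ask what can be guaranteed at sample size $n$ for all $F$ at once, and whether the two families remain alike. Put $L(d)=\min(d^2,1)$ and
$$r_n(T,F)=\sup_\theta\, nE\,L(T-\theta),\qquad R_n(\mathscr F)=\inf_T\sup_{F\in\mathscr F}r_n(T,F),$$
where $T$ ranges over all estimates. Some truncation is needed, because all the observations may fall in one remote cluster. Its level plays no part in the proofs. Our main result is that, for fixed $p$,
$$R_n(\mathscr M)=\frac1I+\frac{2\sqrt2\,\pi+o(1)}{I^{3/2}\,(n\log n)^{1/2}}. \tag{0.2}$$
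This holds whether or not $F$ is required to have finite information, as it is in [10].

The second term comes from the sharp edges in (0.1). If errors are rounded to a lattice of span $s$ containing $\pm1$, an interval of half-length $1+s/2$ is carried into $[-1,1]$. This lets the variance rise by a factor of about $1+s$. Rounding also reveals $\theta$ modulo $s$, but that knowledge is worth only about $\exp(-4\pi^2/nIs^2)$. Balancing the two effects gives the lower bound of Section 1. In Section 2 we attain it by means of the Beurling–Selberg majorant of $[-1,1]$, which at the frequency $2\pi/s$ has excess area exactly $s$. Section 3 treats $\hat\theta$ and the $\varepsilon$-normal model.

Later work on these families and their relatives [1], [2], [14] concerns the asymptotic variance at fixed $F$, as does Stone's adaptive estimate [12]. The distinction between the two orders of limits is drawn by Huber [8]. For symmetric distributions of finite variance, Gupta, Lee and Price [5] give finite-sample bounds in terms of a smoothed Fisher information, with a relative error of order $n^{-1/13}$. Compton and Valiant [3] give limits to such adaptation. The closest second-order results are those of Dalalyan, Golubev and Tsybakov [4], who find the minimax second term for the shift of a smooth symmetric signal in white noise, and of Ruckdeschel [9], who expands the maximum risk of $M$-estimates on shrinking neighbourhoods. We have not found (0.2), or the order of its second term, in the literature.

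Three of our tools are borrowed. Estimation of a lattice-valued mean goes back to Hammersley [6]. The extremal function is due to Beurling and Selberg (see [13]). The removal of normal smoothing by an imaginary normal shift appears in Stefanski [11].

**1. A lower bound.** We first recall the solution in [10]. Determine $0<\alpha<\pi/2$ and $\beta=\alpha\tan\alpha$ by $p=1-\cos^2\alpha/(1+\beta)$. Then $I=4\alpha^2\beta/(1+\beta)$ and
$$f_0(x)=\frac{\beta}{1+\beta}\cos^2\alpha x\quad(|x|\le1),\qquad f_0(x)=f_0(1)e^{-2\beta(|x|-1)}\quad(|x|>1). \tag{1.1}$$
The score $\psi_0=-f_0'/f_0$ equals $2\alpha\tan\alpha x$ on $[-1,1]$ and $2\beta\operatorname{sgn}x$ elsewhere, and $\hat\theta$ is any root of $\sum\psi_0(X_i-t)=0$. Let $\mathbf 1$ be the indicator of $[-1,1]$, put $\Delta=4(\alpha^2+\beta^2)$, and take $\psi_0'(\pm1)$ from the inside. Then
$$u_0:=2\psi_0'-\psi_0^2=\Delta\mathbf 1-4\beta^2,\qquad \Delta p-4\beta^2=I,\qquad \Delta f_0(1)=I. \tag{1.2}$$
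In particular $\int u_0\,dF\ge I$ on $\mathscr M$.

Throughout, $n$ is large, $\sigma=(nI)^{-1/2}$ and $\tau=n^{-1/2}\log n$. The positive constants $C,c$ do not depend on $n$ or $F$, and all bounds are uniform in $F$. A quantity is *negligible* if it is $O(n^{-j})$ for every $j$. We write $O^*(a_n)$ for a quantity bounded by $a_n$ times a fixed power of $\log n$, outside an event of negligible probability.

If $|g|\le G$ and $\int g^2dF\le v^2$, Bernstein's inequality gives
$$n^{-1}\sum g(\xi_i)=\int g\,dF+O^*(vn^{-1/2}+G/n), \tag{1.3}$$
simultaneously for any $n^2$ such functions. The variables whose expectations we take are bounded by powers of $n$, so the exceptional events can be ignored.

LEMMA 1. *Let $F=F_0$, and let $h=2\pi\sigma/\omega$ with $\frac12\log n\le\omega^2\le2\log n$. For fixed $c_0>0$, every estimate $T$, randomized or not, satisfies*
$$\sup_{\theta\in h\mathbb Z}nE\min\{(T-\theta)^2,c_0\}\ge 1/I-O^*(e^{-\omega^2}+n^{-3/4}).$$

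PROOF. Give $\theta$ the uniform prior on $h\mathbb Z\cap[-n,n]$. We bound the posterior risk when the true value satisfies $|\theta|\le n-1$, which has prior probability $1-O(1/n)$. On the support of the prior, the posterior probability of $\theta+t$ is proportional to $e^{\ell(t)}$, where
$$\ell(t)=\sum_i\int_0^t\psi_0(\xi_i-y)\,dy$$
is concave. Write the $i$th term as $t\psi_0(\xi_i)-\frac12t^2\psi_0'(\xi_i)+\rho(\xi_i,t)$.

We have $|\rho(x,t)|\le C|t|^3$ unless $x$ is within $|t|$ of $\pm1$, in which case $|\rho|\le Ct^2$. Thus $\int\rho^2f_0\le C|t|^5$. Also $\int\psi_0(x-y)f_0(x)\,dx$ is odd in $y$, with derivative $-\int\psi_0'(x)f_0(x+y)\,dx$. Since $f_0'$ is Lipschitz, this odd function is $-Iy+O(|y|^3)$, and so $\int\rho f_0=O(t^4)$.

Put $W=n^{-1}\sum\psi_0(\xi_i)$ and $J=n^{-1}\sum\psi_0'(\xi_i)$. By (1.3),
$$\ell(t)=nWt-\tfrac12nJt^2+O^*(n^{-3/4}) \tag{1.4}$$
at all lattice points of the window $|t|\le\tau\log n$.

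We may assume $|W|\le\tau$ and $|J-I|\le\tau$. Then $\ell\le-c\log^4n$ at the extreme lattice points of the window, and by concavity also beyond them. The posterior mass outside the window is therefore negligible. The same is true, for the second moment as well, of the distribution $\Pi$ on $h\mathbb Z$ proportional to $\exp\{-(t-y)^2/2v^2\}$, where $y=W/J$ and $v^2=1/nJ$.

The loss incurred on the window is least for an action inside it, and there the loss is quadratic. By (1.4), the posterior risk is at least $(1-O^*(n^{-3/4}))\operatorname{Var}\Pi$, less a negligible amount.

Let $\Theta(y)$ be the normalizing sum of $\Pi$. Then $\operatorname{Var}\Pi=v^2+v^4(\log\Theta)''(y)$. By Poisson's formula, $\Theta(y)$ is proportional to
$$1+2\sum_{k\ge1}\exp(-k^2\omega^2I/2J)\cos(2\pi ky/h).$$
Since $e^{-\omega^2/2}\le n^{-1/4}$ and $J=I+O^*(n^{-1/2})$, it follows that
$$n\operatorname{Var}\Pi=\frac1J-\frac{2\omega^2}{I}e^{-\omega^2/2}\cos\frac{2\pi W}{Ih}+O^*(e^{-\omega^2}+n^{-3/4}).$$
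Now $1/J\ge2/I-J/I^2$ and $EJ=I$. Moreover, since $\psi_0(\xi_1)$ is bounded and symmetric with variance $I$,
$$E\cos(2\pi W/Ih)=\{E\cos(\omega\sigma\psi_0(\xi_1))\}^n\sim e^{-\omega^2/2}.$$
Taking expectations proves the lemma. ∎

PROPOSITION 1. *For fixed $0<p<1$,*
$$\liminf\,(n\log n)^{1/2}\{R_n(\mathscr M)-1/I\}\ge2\sqrt2\,\pi I^{-3/2}.$$
*This remains true if $\mathscr M$ is restricted to distributions of finite information.*

PROOF. Fix $0<\eta<\frac12$. Choose an integer $\nu$ so that
$$s:=\frac{2(1-1/n)}{\nu-1}\sim\frac{2\pi\sigma}{\{(\frac12+\eta)\log n\}^{1/2}},$$
and put $A=\nu s/2=1-1/n+s/2$. The grid $A+s\mathbb Z$ is symmetric and cuts $[-A,A]$ into $\nu$ cells, whose midpoints lie in $[-1+1/n,\,1-1/n]$. Write $[x]$ for the midpoint of the cell of this grid containing $x$.

Let $Y$ have density $A^{-1}f_0(x/A)$. Let $Y'$ be independent of $Y$, with a symmetric density of finite information supported in $[-1,1]$. The distribution of $\xi=[Y]+Y'/n$ is symmetric and has finite information. It belongs to $\mathscr M$, since $|Y|<A$ implies $|\xi|\le1$.

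For $\theta\in s\mathbb Z$ we have $\theta+\xi=[\theta+Y]+Y'/n$. Hence any estimate based on the $\theta+\xi_i$ is a randomized estimate based on the $\theta+Y_i$. Divide by $A$ and apply Lemma 1 with $h=s/A$, so that $\omega^2\sim(\frac12+\eta)\log n$. This gives
$$R_n(\mathscr M)\ge A^2/I-O^*(n^{-1/2-\eta/2})=\{1+s+o(s)\}/I.$$
Now let $\eta\to0$. ∎

**2. An estimate which attains the bound.** Fix $0<\eta\le1/24$, on which constants may now depend. Define $\delta$, $n_1$, $M$, $\omega>0$ and $s$ by
$$\delta=n^{-1/2+2\eta},\quad n_1=\lceil n^{1-3\eta}\rceil,\quad M=e^{\omega^2/2}=n^{1/4-3\eta},\quad s=2\pi\sigma/\omega. \tag{2.1}$$
The estimate has three parts: an $M$-estimate which does well when $F$ has much mass near $\pm1$, a correction for the contrary case, and a test which decides whether to apply the correction. All three commute with translations, so we take $\theta=0$.

We measure mass near $\pm1$ by
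$$w(x)=\sum_\pm\{1+(x\pm1)^2/\delta^2\}^{-1},\qquad m=\int w\,dF.$$
Note that $w(x+t)\le3w(x)$ for $|t|\le\delta$, and that $w\ge\frac12$ within $\delta$ of $\pm1$. Let $k$ be a fixed smooth even probability density rescaled to have support $[-\delta,\delta]$, and put $b=\mathbf 1*k+4w$. Then $2w\le b-\mathbf 1\le6w$, and $|b^{(j)}|\le Cw/\delta^j$ for $j=1,2$. Define
$$\psi(x)=\psi_0(x)+\tfrac12\Delta\int_0^x(b-\mathbf 1),\qquad u=2\psi'-\psi^2.$$
The function $\psi$ is odd and strictly increasing. By (1.2),
$$|\psi-\psi_0|\le C\delta,\qquad 2\psi'=\psi_0^2-4\beta^2+\Delta b,\qquad u\ge u_0+2\Delta w-C_1\delta \tag{2.2}$$
for a constant $C_1$. Let $T_0$ be the root of $\sum\psi(X_i-t)=0$, and put
$$a=\int\psi'dF,\quad V=a^{-2}\int\psi^2dF,\quad U=\int u\,dF,\quad Z=\frac1{na}\sum\psi(\xi_i).$$
On $\mathscr M$ we have $a\ge2\alpha^2p$.

LEMMA 2. *Uniformly on $\mathscr M$, with $\mu=m+\delta$,*
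$$T_0=Z+O^*(n^{-1}+n^{-1/2-4\eta}\mu),\qquad r_n(T_0,F)=V+O^*(n^{-4\eta}\mu).$$

PROOF. For $0\le t\le1$, symmetry gives
$$E\psi(\xi_1-t)=-\tfrac12E\{\psi(\xi_1+t)-\psi(\xi_1-t)\}\le-\alpha^2pt.$$
By monotonicity and Hoeffding's inequality, $|T_0|\le\tau$ outside an event of negligible probability.

For $|t|\le\tau$ we have
$$|\psi(x-t)-\psi(x)+t\psi'(x)-\tfrac12t^2\psi''(x)|\le C\tau^3\{1+w(x)/\delta^2\}.$$
Here the jumps of $\psi''$ at $\pm1$ contribute at most $C\tau^2w(x)$, which is covered because $\delta^2\le\tau$.

By (1.3), the sample mean of $1+w/\delta^2$ is $O^*(\mu/\delta^2)$. Since $\psi''$ is odd and $|\psi''|\le C(1+w/\delta)$, its sample mean is $O^*(n^{-1/2}\mu/\delta^2)$. With $D=n^{-1}\sum\psi'(\xi_i)-a$, the equation for $T_0$ becomes $(a+D)T_0=aZ+O^*(n^{-1/2-4\eta}\mu)$. Hence
$$T_0=Z-ZD/a+O^*(n^{-1/2-4\eta}\mu).$$
The lemma follows, since $nEZ^2=V$ and $EZ^2D=O(n^{-2})$. ∎

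By (2.2) and the inequality of the arithmetic and geometric means,
$$U\ge I+2\Delta m-C_1\delta,\qquad V\le1/U. \tag{2.3}$$
Put $K=\max(1,C_1/\Delta)$. If $m\ge K\delta$, then $U\ge I+\Delta m$ and $V\le1/I-cm$, so Lemma 2 gives
$$r_n(T_0,F)\le1/I\qquad(m\ge K\delta). \tag{2.4}$$

For the test, let $\tilde\theta$ be the root of $\sum_{i\le n_1}\psi(X_i-t)=0$, and let
$$\mathscr E=\Big\{n_1^{-1}\sum_{i\le n_1}w(X_i-\tilde\theta)\le6K\delta\Big\}.$$
As in Lemma 2, $|\tilde\theta|\le n_1^{-1/2}\log n\le\delta$ except with negligible probability. By (1.3), $n_1^{-1}\sum_{i\le n_1}w(\xi_i)$ differs from $m$ by $o(m+\delta)$ with the same exception. Therefore
$$1-P(\mathscr E)\text{ is negligible if }m\le K\delta,\qquad P(\mathscr E)\text{ is negligible if }m\ge40K\delta. \tag{2.5}$$

We turn to the correction. Beurling's function
$$B(z)=\Big(\frac{\sin\pi z}{\pi}\Big)^2\Big\{\sum_{j\ge0}(z-j)^{-2}-\sum_{j\ge1}(z+j)^{-2}+\frac2z\Big\}$$
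is entire and has $B(0)=1$. On the real line it satisfies $B\ge\operatorname{sgn}$ and $\int(B-\operatorname{sgn})=1$ (see [13]). We have $B(z)+B(-z)=2(\sin\pi z/\pi z)^2$ and, for $\operatorname{Re}z\ge0$,
$$B(z)-1=2\Big(\frac{\sin\pi z}{\pi}\Big)^2\sum_{j\ge1}\frac1{(z+j-1)(z+j)^2}.$$
These identities give $|B(z)-\operatorname{sgn}\operatorname{Re}z|\le Ce^{2\pi|\operatorname{Im}z|}/(1+|z|^2)$.

Selberg's majorant
$$S(z)=\tfrac12\{B((1+z)/s)+B((1-z)/s)\}$$
is even, and satisfies $S\ge\mathbf 1$ and $\int(S-\mathbf 1)=s$. Since $s\le\delta$, the bound on $B$ and Cauchy's estimate on discs of radius $s$ give
$$|S(x+iy)-\mathbf 1(x)|+s^2|S''(x+iy)|\le Ce^{2\pi|y|/s}w(x). \tag{2.6}$$
The excess $S-\mathbf 1$ concentrates at $\pm1$, so by (1.2)
$$\kappa:=\Delta\int(S-\mathbf 1)f_0\sim Is. \tag{2.7}$$

Define the odd functions
$$\zeta(x)=\frac1{2f_0(x)}\int_0^x\{\Delta(S-\mathbf 1)-\kappa\}f_0,\qquad \chi_0=\psi_0+\zeta-\psi.$$
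The integrand has integral zero over $(0,\infty)$. On that half-line $f_0$ decreases and $\int_x^\infty f_0\le Cf_0(x)$. Hence $|\zeta|\le Cs$ and $|\chi_0|\le C\delta$. Since $2\zeta'-2\psi_0\zeta=\Delta(S-\mathbf 1)-\kappa$,
$$\chi_0'=\tfrac12\Delta(S-b)+q,\qquad q=\psi_0\zeta-\kappa/2, \tag{2.8}$$
where $q$ is Lipschitz, $|q|\le Cs$ and $|q'|\le C(s+w)$. Computing $2g'-g^2$ for $g=\psi+\chi_0=\psi_0+\zeta$ in both ways, we find
$$u+2(\chi_0'-\psi\chi_0)=u_0+\Delta(S-\mathbf 1)-\kappa+\chi_0^2-\zeta^2\ge u_0-\kappa-Cs^2. \tag{2.9}$$

Inequality (2.9) says that the score $\psi+\chi_0$ loses essentially only $\kappa$. But the correction will be evaluated at $T_0$, whose error smooths it by a nearly normal kernel of variance $\sigma^2$. We undo this smoothing in advance. With $N$ standard normal, put
$$\tilde S(x)=ES(x+i\sigma N),\qquad \chi_1(x)=\tfrac12\Delta\int_0^x(\tilde S-S),\qquad\chi=\chi_0+\chi_1.$$
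The function $\tilde S$ is real and even. By (2.6) and $Ee^{\omega|N|}\le2M$, we have $|\tilde S-S|\le CMw$. Since $S$ is real on the imaginary axis, Cauchy's theorem gives
$$\operatorname{Re}\int_0^x\{S(t+iy)-S(t)\}\,dt=-\int_0^y\operatorname{Im}S(x+it)\,dt.$$
By (2.6) this is at most $C|y|e^{2\pi|y|/s}w(x)$ in absolute value. Putting $y=\sigma N$ and taking expectations, we obtain the first of the bounds
$$|\chi_1|\le C\tau Mw,\qquad|\chi'|\le C(Mw+s). \tag{2.10}$$
The second follows from (2.8). Our estimate is
$$T=T_0+\frac{1_{\mathscr E}}{nI}\sum_{i=1}^n\chi(X_i-T_0). \tag{2.11}$$

PROPOSITION 2. *For fixed $0<p<1$ and $0<\eta\le1/24$, the estimate (2.11) satisfies*
$$\sup_{F\in\mathscr M}r_n(T,F)\le\frac1I+\frac{2\pi+o(1)}{I^{3/2}\{(\frac12-6\eta)\,n\log n\}^{1/2}}.$$
*Letting $\eta\to0$ and using Proposition 1, we obtain (0.2).*

PROOF. If $m\ge40K\delta$, the bound follows from (2.4) and (2.5). We assume from now on that $m<40K\delta$. Lemma 2 then gives $T_0=Z+O^*(1/n)$ and $r_n(T_0,F)=V+O^*(n^{-1/2-2\eta})$.

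The first step is to expand the risk. Put
$$\Lambda(t)=\int\chi(x-t)\,dF(x),\qquad Y=n^{-1}\sum\chi_0(\xi_i).$$
The function $\Lambda$ is odd, and by (2.10), $|\Lambda'(t)|\le CM\delta=Cn^{-1/4-\eta}$ for $|t|\le\delta$.

For $|t|\le\tau$, the function $\chi(x-t)-\chi_0(x)$ has mean $\Lambda(t)$ and is bounded by $C\tau(Mw(x)+s)$. Its root mean square is thus at most $C\tau M\delta^{1/2}=C\tau n^{-2\eta}$. Apply (1.3) on a grid of values of $t$ with mesh $n^{-2}$, and use $|\chi'|\le CM$ between grid points. Evaluating at $T_0$, and then replacing $\Lambda(T_0)$ by $\Lambda(Z)$, gives
$$n^{-1}\sum\chi(\xi_i-T_0)=\Lambda(Z)+Y+O^*(n^{-1-2\eta}).$$
Both $\Lambda(Z)$ and $Y$ are $O^*(n^{-3/4-\eta})$. Squaring (2.11) therefore yields
$$r_n(T,F)=V+\frac2IE\big[1_{\mathscr E}\,nZ\{\Lambda(Z)+Y\}\big]+O^*(n^{-1/2-2\eta}). \tag{2.12}$$

The middle term of (2.12) is $O^*(n^{-1/4-\eta})$, so we are finished if $V\le1/I-n^{-1/4-\eta/2}$. In the remaining case, (2.3) shows that $U$ and $1/V$ are both $I+O(n^{-1/4-\eta/2})$. Also
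$$1/V-U=\Big(a-\int\psi^2dF\Big)^2\Big/\int\psi^2dF,\qquad U=a+\Big(a-\int\psi^2dF\Big).$$
It follows that
$$a=I+O(n^{-1/8}),\qquad V\le\frac1I-\frac{U-I}{I^2}+O(n^{-1/2-\eta}). \tag{2.13}$$

The next step is to evaluate the middle term of (2.12). Let $E_1$ denote expectation given the first $n_1$ observations, which determine $\mathscr E$. Let $Z_1$ and $Y_1$ be their contributions to $Z$ and $Y$. With $\tau_1=n^{-3\eta/2}\tau$, we may assume $|Z_1|\le\tau_1$ and $|Y_1|\le\tau_1\delta$. Then
$$nE_1ZY=nZ_1Y_1+\frac{n-n_1}{na}\int\psi\chi_0\,dF=\frac1I\int\psi\chi_0\,dF+O^*(n^{-1/2-\eta}). \tag{2.14}$$
Here we have used (2.13) and $\delta n^{-1/8}\le n^{-1/2-\eta}$.

The variable $Z-Z_1$ has variance $v^2=\sigma^2\{1+O(n^{-3\eta})\}$. By the Berry–Esseen theorem, its distribution function is within $Cn^{-1/2}$ of that of $vN$. The function $nt\Lambda(t)$ vanishes at $0$ and has total variation $O^*(n^{-1/4})$ on $[-\tau,\tau]$. Both $Z$ and $Z_1+vN$ leave this interval with negligible probability. Thus we may replace $Z$ by $Z_1+vN$ at a cost of $O^*(n^{-3/4})$. With $\bar\Lambda(z)=E\Lambda(z+vN)$, integration by parts gives
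$$nE_1Z\Lambda(Z)=nZ_1\bar\Lambda(Z_1)+nv^2\bar\Lambda'(Z_1)+O^*(n^{-3/4}). \tag{2.15}$$

We claim that, uniformly for $|z|\le\tau_1$,
$$-\bar\Lambda'(z)=\int E\chi'(x-z-vN)\,dF(x)=\int\chi_0'\,dF+O^*(n^{-1/2-\eta}). \tag{2.16}$$
Since $\chi'=\frac12\Delta(\tilde S-b)+q$, there are three terms to compare with (2.8).

(i) For $|t|\le\delta$ we have $\int|q(x-t)-q(x)|\,dF\le C\delta|t|$. The error from $q$ is therefore $O^*(\sigma\delta)$.

(ii) The function $t\mapsto\int b(x-t)\,dF(x)$ is even, with second derivative at most $C/\delta$ in absolute value for $|t|\le\delta$. The error from $b$ is therefore $O^*(\sigma^2/\delta)=O^*(n^{-1/2-2\eta})$.

(iii) The function $G(t)=\int S(x-t)\,dF(x)$ is even and entire. By (2.6), $|G(t)|\le Ce^{2\pi|\operatorname{Im}t|/s}$ everywhere, and $|G''(t)|\le C\delta/s^2$ for $|t|\le s$. The term in $\tilde S$ is $EG(z+vN+i\sigma N')$, with $N'$ an independent copy of $N$. Let $\lambda^2=v^2-\sigma^2$, so that $\lambda$ is real or imaginary and $|\lambda|\le Cn^{-1/2-3\eta/2}$. The variables $vN+i\sigma N'$ and $\lambda N$ have the same moments, as their generating functions show. Since $G$ is of exponential type, we may integrate its power series term by term, and we get
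$$EG(z+vN+i\sigma N')=EG(z+\lambda N)=G(0)+O^*(\tau_1^2\delta/s^2).$$
The last error is $O^*(n^{-1/2-\eta})$. This proves (2.16).

Now $|\int\chi_0'\,dF|\le C\delta$ and $\bar\Lambda(0)=0$. By (2.16), the first term on the right of (2.15) is $O^*(n\tau_1^2\delta)=O^*(n^{-1/2-\eta})$. Combining (2.14), (2.15) and (2.16),
$$nE_1Z\{\Lambda(Z)+Y\}=-\frac1I\int(\chi_0'-\psi\chi_0)\,dF+O^*(n^{-1/2-\eta}).$$
By (2.9), $2\int(\chi_0'-\psi\chi_0)\,dF\ge I-U-\kappa-Cs^2$. Substituting this and (2.13) in (2.12), we reach
$$r_n(T,F)\le\frac1I+\frac{\kappa}{I^2}-\{1-P(\mathscr E)\}\frac{U-I}{I^2}+O^*(n^{-1/2-\eta}).$$
If $m\ge K\delta$, then $U\ge I$. If $m<K\delta$, then $1-P(\mathscr E)$ is negligible. In either case the third term can be dropped, and (2.1) and (2.7) complete the proof. ∎

**3. The maximum likelihood estimate.** It is a familiar fact that an atom at a corner of the score alters the limit law of an $M$-estimate (cf. [8]). In $\mathscr M$ the corners of $\psi_0$ are at points where $F$ may put much of its mass, and the consequence is a loss at first order. This does not conflict with [10], where $F$ is fixed and has a density.

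PROPOSITION 3. *Fix $0<p<1$ and put $\gamma=I/4\beta^2$. Then*
$$\liminf\ \sup_{F\in\mathscr M}I\,r_n(\hat\theta,F)\ge\max\{1.88,\ 16\gamma/(1+\gamma)^2\},$$
*even if $F$ is required to have finite information. The right side tends to $4$ as $p\to0$.*

PROOF. From $I=\int\psi_0^2f_0$ we have $1-p\le\gamma\le1$. For $1-p\le y\le1$, let $\xi$ be symmetric, with $|\xi|$ equal to $0,1,2$ with probabilities $1-y$, $y-1+p$, $1-p$. Then $E\psi_0^2(\xi)=4\beta^2y$. For small $t$, only one of the atoms $\pm1$ moves to where $\psi_0'>0$. Hence $E\psi_0(\xi-t)=-at+o(t)$, where
$$a=2\alpha^2(1-y)+(\alpha^2+\beta^2)(y-1+p)=\beta^2y+\alpha^2(1-y)+I/4.$$

Take as errors the variables $(1-1/n)\xi_i+Y_i'/n$, with $Y'$ as in Section 1. Their distribution is in $\mathscr M$ and has finite information, and they differ from the $\xi_i$ by at most $3/n$. By monotonicity and the central limit theorem, for $x>0$,
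$$P(n^{1/2}\hat\theta>x)\ge P\Big\{\sum\psi_0(\xi_i-xn^{-1/2}-3/n)>0\Big\}\to1-\Phi\Big(\frac{ax}{2\beta y^{1/2}}\Big).$$
The lower tail is similar. By Fatou's lemma, the limit inferior in the proposition is at least $4\beta^2yI/a^2$.

The choice $y=1$ gives $16\gamma/(1+\gamma)^2$, which exceeds $3.5$ if $\gamma>\frac12$. Also $\gamma=\alpha^2/\{\beta(1+\beta)\}\to1$ as $p\to0$. If $\gamma\le\frac12$, the choice $y=2\gamma$ gives
$$32\,(4+1/\beta-2\alpha^2/\beta^2)^{-2}.$$
For $\alpha\le1$ we have $\beta\le2\alpha^2$, so $1/\beta-2\alpha^2/\beta^2\le0$. For $\alpha>1$ this quantity is at most $1/(8\alpha^2)<1/8$. Finally, $32(33/8)^{-2}>1.88$. ∎

Some rounded values follow. The fourth column is the coefficient of $(n\log n)^{-1/2}$ in $I\,R_n(\mathscr M)$, and the last is the factor in Proposition 3.

| $p$ | $\alpha$ | $I$ | $2\sqrt2\,\pi I^{-1/2}$ | $16\gamma/(1+\gamma)^2$ |
|---|---|---|---|---|
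| .5 | .586 | .384 | 14.3 | 3.80 |
| .7 | .765 | .991 | 8.9 | 3.45 |
| .9 | 1.025 | 2.64 | 5.5 | 2.44 |

Neither effect survives in the $\varepsilon$-normal model, which constrains all the neighbouring intervals as well. We use the following form of Proposition 2 of [10]. For $\varepsilon_0<\varepsilon<\frac12$ there is an $A>0$ such that, with $p=2\Phi(A)-1-2\varepsilon\in(0,1)$, the density $A^{-1}f_0(x/A)$ belongs to $\mathscr F_\varepsilon$. Its information is $I_\varepsilon=I/A^2$.

PROPOSITION 4. *Fix $\varepsilon_0<\varepsilon<\frac12$, and let $\hat\theta$ be computed under $A^{-1}f_0(x/A)$. Then $R_n(\mathscr F_\varepsilon)$ and $\sup_{F\in\mathscr F_\varepsilon}r_n(\hat\theta,F)$ are both $1/I_\varepsilon+O^*(n^{-3/4})$.*

PROOF. Divide the observations by $A$. The lower bound is Lemma 1 with $\omega^2=\log n$.

For the upper bound, every $F$ now satisfies $F[-y,y]=Q(y)+g(y)$ with $g\ge0$. Here $Q(y)=2\Phi(Ay)-1-2\varepsilon$ is smooth and $Q(1)=p$. For $0<t\le\tau$ put
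$$\bar g_t=\frac1{2t}\int_{1-t}^{1+t}g,\qquad h_t(x)=\big(1-\big||x|-1\big|/t\big)_+ .$$
Then
$$\int h_t\,dF=\frac1t\Big\{\int_1^{1+t}-\int_{1-t}^1\Big\}F[-y,y]\,dy\le Ct+2\bar g_t. \tag{3.1}$$

Let $H=\int\psi_0^2\,dF$ and $a_t=-E\psi_0(\xi_1-t)/t$. By symmetry, $2a_t$ is the $F$-integral of the average of $2\psi_0'=\psi_0^2-4\beta^2+\Delta\mathbf 1$ over $[x-t,x+t]$. The average of $\psi_0^2$ is within $C\{t^2+th_t(x)\}$ of $\psi_0^2(x)$. The average of $\mathbf 1$ has $F$-integral
$$\frac1{2t}\int_{1-t}^{1+t}F[-y,y]\,dy\ge p+\bar g_t-Ct^2.$$
By (1.2) and (3.1),
$$2a_t\ge H+I+\tfrac12\Delta\bar g_t-Ct^2. \tag{3.2}$$

The function $d_t(x)=\{\psi_0(x)-\psi_0(x-t)\}/t-\psi_0'(x)$ is bounded by $C\{t+h_t(x)\}$, so $\int d_t^2\,dF\le C(t+\bar g_t)$. By (1.3), its sample mean differs from its expectation by
$$O^*\big(\{(t+\bar g_t)/n\}^{1/2}+1/n\big)\le\tfrac14\Delta\bar g_t+O^*(n^{-3/4}).$$
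Put $W=n^{-1}\sum\psi_0(\xi_i)$ and $D=n^{-1}\sum\psi_0'(\xi_i)-\int\psi_0'\,dF$. With (3.2) we get
$$n^{-1}\sum\psi_0(\xi_i-t)\le W-\tfrac12t\{H+I+2D-O^*(n^{-3/4})\},$$
simultaneously for all $t\in(0,\tau]\cap n^{-2}\mathbb Z$. The reflected inequality holds for $-t$.

Since $|W|\le I\tau/4$ except with negligible probability, monotonicity gives
$$|\hat\theta|\le\frac{2|W|}{H+I+2D-O^*(n^{-3/4})}+n^{-2}.$$
Square, expand in $D$, and use $nEW^2=H$ and $EW^2D=O(n^{-2})$. The risk is at most $4H/(H+I)^2+O^*(n^{-3/4})$, and $4H/(H+I)^2\le1/I$. ∎

We have not determined the exact order of the remainder in Proposition 4, and the case $p=1$ of (0.1) is not covered by our argument.
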